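# Limits of Nested and Proper Unlabeled Compression Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum class of VC dimension $d$ on $n$ points can be brought down to VC dimension $d-1$ by deleting a *shell* of $\binom nd$ concepts. Kuzmin and Warmuth (2007) left open whether this also holds for maximal classes. We show that it does not. Whenever $(2d-n)/\sqrt{n\ln n}\to+\infty$, there are maximal classes in which every shell has at least $(1-o(1))\binom n{\ge d}$ concepts, and this is asymptotically optimal. For suitable $d$, the smallest shell exceeds $\binom nd$ by a factor $\Omega(\sqrt{n/\ln n})$, while the factor is always $O(\sqrt n)$. We also show that positive halfspaces on a dense subset of $\mathbb R^p$, $p\ge3$, have no unlabeled compression scheme of any size that reconstructs with open or closed halfspaces. This gives an infinite maximum class of VC dimension three with no proper unlabeled scheme.

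**Keywords:** compression schemes, VC dimension, maximal classes, Sauer's lemma, halfspaces

## 1. Introduction

Suppose we are given a concept class of VC dimension $d$ on $n$ points and must delete concepts until no $d$ points are shattered. Call the deleted set a *shell*. If the class consists of all sets of size at most $d$, then the $\binom nd$ sets of size $d$ form a shell. There is also a method that ignores the structure of the class: delete every concept with at least $d$ points. This costs at most $\binom n{\ge d}=\sum_{i\ge d}\binom ni$ deletions and works even for the class of all $2^n$ concepts. One would expect that for a class whose dimension is already $d$, only the last term of this sum remains to be paid.

The question comes from the unlabeled compression scheme of Kuzmin and Warmuth (2007) for finite maximum classes. That scheme represents concepts by sets of at most $d$ points, and it has two further properties. It is *nested*: the concepts with representatives of size at most $k$ form a class of VC dimension $k$. It is also *proper*: every representative stands for a concept of the class. Chalopin et al. (2022) found an error in the original analysis and gave a new proof that the schemes exist. The chain of nested subclasses does not depend on the faulty step.

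In this paper we show that the first property is lost for finite maximal classes and the second for infinite maximum classes.

To extend their scheme to maximal classes, Kuzmin and Warmuth (2007, Section 8) proposed splitting off a shell of at most $\binom nd$ concepts and using the forbidden labelings of the remaining class to represent it. They gave small examples in which particular splits do not work, but left open whether a shell of this size always exists. A positive answer would be a layer-by-layer form of Sauer's lemma (Sauer, 1972), since removing shells repeatedly would produce the terms of the bound $\binom n{\le d}$ one at a time.

Other obstacles have been found since. Some classes have no unlabeled scheme of size $d$ (Pálvölgyi and Tardos, 2020). Embedding a class into a maximum class can double its VC dimension (Rubinstein et al., 2014) or even increase it exponentially (Chase et al., 2024). These results do not give large shells, and we know of no earlier lower bound above $\binom nd$.

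We determine the worst-case shell size asymptotically whenever $d-n/2$ grows faster than $\sqrt{n\ln n}$. In this range the method that ignores the class is optimal. We construct a class of VC dimension $d$ for which reaching *any* smaller dimension costs essentially as many deletions as it does for the class of all concepts. For $d=\lfloor\gamma n\rfloor$ with fixed $1/2<\gamma<1$, the two costs differ by an exponentially small fraction. For such $d$ it follows that nested representations can need size $(1+\Omega(1))d$, even without a no-clashing condition.

Some relation between $d$ and $n$ is necessary, because the smallest shell can exceed $\binom nd$ by an unbounded factor only when $d/n\to1/2$. We give no counterexample with $d\le n/2$.

Our second result concerns halfspaces. They have proper labeled schemes (von Luxburg et al., 2004). With side information, so does every class of finite VC dimension (Chernikov, 2026). Halfspaces also have unlabeled schemes that may reconstruct outside the class (Ben-David and Litman, 1998). As reported by Kuzmin and Warmuth, Neylon (2006) showed that an unlabeled scheme of size two for positive halfplanes cannot reconstruct with halfspaces. This leaves the possibility that keeping more points restores properness. We show that no number of points suffices for positive halfspaces in dimension at least three, or for all halfspaces in dimension at least two. Here halfspaces are open or closed, and the domain is any dense set.

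### Outline of the paper

Section 2 gives the definitions and some known tools. In Section 3 we construct the class, and in Section 4 we prove that all of its shells are large. Section 5, which is independent of these two sections, treats halfspaces. We conclude with open problems in Section 6.

## 2. Definitions

A concept is a subset of the domain $X$, and $c\triangle S$ is the concept obtained from $c$ by flipping the labels of the points in $S$. A class *shatters* $S$ if it realizes all labelings of $S$. Its *VC dimension* is the largest size of a shattered set, with $\mathrm{VCdim}(\emptyset)=-1$.

A class of VC dimension $d$ is *maximum* if it realizes $\binom{|S|}{\le d}$ labelings on every finite set $S$. It is *maximal* if adding any concept increases its VC dimension.

An *unlabeled compression scheme* assigns a hypothesis $h_T$ to each finite set $T\subseteq X$, so that every finite sample of a concept is consistent with $h_T$ for some subset $T$ of the sample points. The scheme is *proper* if all its hypotheses lie in the class.

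Until Section 5 we have $|X|=n$. Define
$$\mathrm{shell}_b(C)=\min\{|C\setminus C'| : C'\subseteq C,\ \mathrm{VCdim}(C')<b\},$$
and let $s(n,d)$ be the largest value of $\mathrm{shell}_d(C)$ over classes of VC dimension $d$. Enlarging $C$ cannot decrease $\mathrm{shell}_b(C)$, so $s(n,d)$ is attained by a maximal class.

We always have $\mathrm{shell}_b(C)\le\binom n{\ge b}$. By Sauer's lemma, equality holds for the class of all concepts, and
$$\binom nd\le s(n,d)\le\min\left\{\binom n{\le d},\binom n{\ge d}\right\}.\tag{1}$$

It is convenient to work with complements. An *$S$-cube* is a set of the form $\{c\triangle R:R\subseteq S\}$, and $S$ is its *direction*. A set of concepts is *$t$-complete* if it contains an $S$-cube for every $S$ of size $t$. The following observation is due to Rubinstein et al. (2009).

**Lemma 2.1** *$\mathrm{VCdim}(C)<b$ if and only if $2^X\setminus C$ is $(n-b)$-complete.*

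**Proof** A set $S$ is not shattered exactly when some labeling of $S$ has no extension in $C$. The extensions of a labeling of $S$ form an $(X\setminus S)$-cube. ∎

The next lemma is one half of the Sandwich Lemma (Bollobás and Radcliffe, 1995). The one after it is the local LYM inequality.

**Lemma 2.2** *For any set $B$ of concepts, $|B|$ is at least the number of directions of cubes contained in $B$.*

**Proof** Split $B$ in two according to the label of a point $x$. A direction $S\not\ni x$ of $B$ is a direction of at least one part. If $S\cup\{x\}$ is also a direction of $B$, then $S$ is a direction of both parts. The lemma follows by induction on $n$. ∎

**Lemma 2.3** *If $\mathcal G$ is a family of $a$-subsets of an $m$-set, then at least $|\mathcal G|\binom m{\le a}/\binom ma$ sets are contained in members of $\mathcal G$.*

**Proof** For $i\le a$, a random $i$-subset of a random $a$-set is a uniform $i$-set. It lies in a member of $\mathcal G$ with probability at least $|\mathcal G|/\binom ma$. Now sum over $i$. ∎

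Finally, we use the inequality of Hoeffding (1963). Draw $\nu$ items, with or without replacement, from a population of which half is marked, and let $\xi$ count the marked items drawn. For $\delta\ge0$, each of the events $\xi\ge\nu/2+\delta$ and $\xi\le\nu/2-\delta$ has probability at most $e^{-2\delta^2/\nu}$.

## 3. Constructing the Class

In this section and the next, $n,d,w$ are integers satisfying
$$d>\frac n2,\qquad 2\le w\le n,\qquad 2500\,w\ln\frac{en}{w}\le\min\left\{n-d,\ \frac{(2d-n)^2}{n}\right\}.\tag{2}$$
The relative error in our bound will be $3\cdot2^{-w}$. We have not optimized the constants.

Put $q=n-d$ and $k=q-1$. By Lemma 2.1, we need a $k$-complete set $A$ that is expensive to extend to a $(k+1)$-complete set.

A Hamming ball of radius $k$ is cheap to extend, because each new direction needs only one new concept. A product of two Hamming balls is different: when one factor grows, each of its new elements must be paired with many elements of the other factor. We therefore cover the directions of size $k$ by products of two balls. We place these products in random subcubes, so that they cannot help each other.

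### 3.1 Parameters

Let
$$L=(en/w)^w,\qquad u=\big\lceil\sqrt{6q\ln L}\,\big\rceil,\qquad m=k-5u .$$
By (2), we have $w\le\ln L\le q/2500$ and $q<n/2$. In particular $q\ge5000$, and
$$L\ge\max\left\{\binom n{\le w},\ n^2,\ 3^w\right\}.$$
Since $q\ln L\ge10^4$, we also have $u^2\le7q\ln L\le(0.053q)^2$. Hence
$$w\le u,\qquad 0.7q\le m<q,\qquad 5u\le m/2,\qquad e^{-u^2/m}\le L^{-6}.\tag{3}$$
Thus $m\le k\le 3m/2$ and $2m<n$.

We need two binomial estimates. With $v=5u$,
$$\frac{\binom{2m}{k}}{\binom{2m}m}=\prod_{i=1}^{v}\frac{m-v+i}{m+i}\ge\Big(1-\frac vm\Big)^{v}\ge e^{-2v^2/m}\ge L^{-500}.$$
Together with $\binom{2m}m\ge2^{2m}/n$, this gives the first estimate below. The second follows from Hoeffding's inequality and (2):
$$\binom{2m}k\ge 2^{2m}L^{-501},\qquad \binom n{\le q}\le2^ne^{-(2d-n)^2/(2n)}\le 2^nL^{-1250}.\tag{4}$$

### 3.2 The pieces

Let $\rho=\binom nk/\binom{2m}k$. A random $2m$-subset of $X$ contains a given $k$-set with probability $1/\rho$. Since $2^ne^{-n}<1$, there is a list of $\lceil n\rho\rceil$ sets of size $2m$ such that every $k$-set lies in one of them. Split each listed set into two halves of size $m$.

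We create one index $j$ for each listed set and each $\ell\in\{0,\dots,k\}$. The number of indices is
$$N=q\lceil n\rho\rceil\le n^2\rho\le L\rho .$$
For index $j$, let $Y_j,Z_j$ be the two halves, let $F_j=X\setminus(Y_j\cup Z_j)$, and let $\ell_j$ be the value of $\ell$. The family
$$D_j=\{S\subseteq Y_j\cup Z_j:\ |S\cap Y_j|\le\ell_j,\ |S\cap Z_j|\le k-\ell_j\}$$
is closed under taking subsets. Given a concept $z_j$, define a *piece*, its *host cube* and a *neighborhood* of the host:
$$\begin{aligned}
P_j&=\{z_j\triangle S:S\in D_j\},\\
H_j&=\{z_j\triangle S:S\cap F_j=\emptyset\},\\
U_j&=\{z_j\triangle S:|S\cap F_j|\le w\}.
\end{aligned}$$
Then $P_j\subseteq H_j\subseteq U_j$. Finally, let
$$A=\bigcup_jP_j,\qquad I=\sum_{j}\sum_{i\ne j}|U_i\cap U_j| .$$

**Lemma 3.1** *The set $A$ is $k$-complete and $|A|\le2^{-w}2^{n-1}$. The concepts $z_j$ can be chosen so that $I\le\binom n{\le q}$.*

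**Proof** For every $k$-set $S$ there is an index $j$ with $S\subseteq Y_j\cup Z_j$ and $\ell_j=|S\cap Y_j|$. Then $S\in D_j$, so $P_j$ contains an $S$-cube.

Each $U_j$ has at most $2^{2m}L$ elements. By (4),
$$\sum_j|U_j|\le L^2\rho\,2^{2m}\le L^{503}\binom n{\le q}\le L^{-747}2^n,$$
which implies the bound on $|A|$.

Now choose the $z_j$ independently and uniformly. A fixed concept lies in $U_j$ with probability $|U_j|/2^n$, independently for different $j$. Therefore
$$\mathbb E\,I\le2^{-n}\Big(\sum_j|U_j|\Big)^2\le L^{503-747}\binom n{\le q},$$
and some choice has $I\le\binom n{\le q}$. ∎

We fix such a choice from now on.

## 4. A Lower Bound on All Shells

Let $q\le t\le n/2$, and let $G$ be a set of concepts such that $A\cup G$ is $t$-complete. For every $t$-set $T$, fix a $T$-cube $Q_T\subseteq A\cup G$. These cubes may be placed arbitrarily, and one cube may meet many pieces.

Say that $T$ *fits* $j$ if $|T\cap F_j|<w$. We divide the $t$-sets into three kinds:

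- $T$ is *skew* if it fits some $j$ for which $\min\{|T\cap Y_j|,|T\cap Z_j|\}<m/2+u$.
- $T$ is *attached* if it is not skew and it fits some $j$ for which $Q_T$ meets $H_j$.
- $T$ is *free* otherwise.

We show that skew sets are rare, that attached sets are expensive, and that the cubes of free sets gain almost nothing from $A$.

**Lemma 4.1** *At most $2L^{-3}\binom nt$ sets are skew.*

**Proof** Fix $j$ and the set $T\cap F_j$, for which there are at most $L$ choices. The rest of $T$ is a subset of $Y_j\cup Z_j$ of a fixed size $\nu\ge k-w\ge m+4u$. We may assume $\nu\le2m$.

The number of such subsets is $\binom{2m}\nu\le3^w\binom{2m}k\le L\binom{2m}k$. Indeed, the binomial coefficients decrease beyond $k$, and for $i<k\le3m/2$ we have $\binom{2m}i\le3\binom{2m}{i+1}$.

A random subset of size $\nu$ has on average $\nu/2\ge m/2+2u$ points in each half. By Hoeffding's inequality and (3), it has fewer than $m/2+u$ points in one of the halves with probability at most $2e^{-2u^2/\nu}\le2L^{-6}$. So the number of skew sets is at most
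$$N\cdot L\cdot L\binom{2m}k\cdot2L^{-6}\le2L^{-3}\binom nk\le2L^{-3}\binom nt .\qquad ∎$$

**Lemma 4.2** *At most $4L^{-6}(|G|+I)$ sets are attached.*

**Proof** Assign each attached set to one index that witnesses this property. Let $\mathcal T_j$ be the family assigned to $j$, and put
$$B_j=P_j\cup\bigcup_{T\in\mathcal T_j}Q_T .$$
For $T\in\mathcal T_j$, the cube $Q_T$ meets $H_j$, so all its concepts agree with $z_j$ on $F_j\setminus T$. Since $T$ fits $j$, it follows that $B_j\subseteq U_j$.

For each $T\in\mathcal T_j$, at least one of $T\setminus Z_j$ and $T\setminus Y_j$ is not in $D_j$. Otherwise $T$ would avoid $F_j$ and have at most $\ell_j+(k-\ell_j)<t$ points. By symmetry, assume that $T\setminus Z_j\notin D_j$ for at least half of the members of $\mathcal T_j$. Group these members by the value of $R=T\setminus Z_j$.

Within a group, the sets $T\cap Z_j$ are distinct and have a common size $a$. Since they come from sets that are not skew, $a\ge m/2+u$. Hence
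$$\binom m{\le a}\ge2^{m-1}\qquad\text{and}\qquad\binom ma\le2^me^{-2u^2/m}\le2^mL^{-6}.$$
By Lemma 2.3, a group of size $g$ yields at least $gL^6/2$ sets $R\cup Z'$, where $Z'\subseteq T\cap Z_j$ for some $T$ in the group.

All these sets are directions of cubes in $B_j$. None lies in $D_j$, because $R\notin D_j$, and different groups yield different sets. Every member of $D_j$ is also a direction of a cube in $B_j$, and $|D_j|=|P_j|$. Lemma 2.2 now gives
$$|B_j\setminus P_j|\ge L^6|\mathcal T_j|/4 .$$

A concept of $B_j\setminus P_j$ that lies in no other neighborhood $U_i$ is outside $A$. It therefore lies in $G$, and it is counted for only one $j$. The remaining concepts contribute at most $I$ in total. Thus $\sum_j|B_j\setminus P_j|\le|G|+I$, and the lemma follows. ∎

**Lemma 4.3** *Let $B$ be the union of the cubes $Q_T$ over all free sets $T$. Then $|B\cap A|\le2^{-w}(|B|+I)$.*

**Proof** Let $c\in B\cap H_j$, and choose a free $T$ with $c\in Q_T$. Then $T$ does not fit $j$, so we can choose $w$ points of $T\cap F_j$. Flipping subsets of these points produces $2^w$ concepts of $B\cap U_j$, all of which agree with $c$ on $Y_j\cup Z_j$.

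Distinct concepts of $H_j$ differ on $Y_j\cup Z_j$, so they produce disjoint sets. Hence $|B\cap U_j|\ge2^w|B\cap H_j|$, and
$$|B\cap A|\le\sum_j|B\cap H_j|\le2^{-w}\sum_j|B\cap U_j|\le2^{-w}(|B|+I).\qquad ∎$$

We can now prove the main theorem.

**Theorem 4.4** *If $n,d,w$ satisfy (2), then there is a maximal class $C$ of VC dimension $d$ on $n$ points such that*
$$\mathrm{shell}_b(C)\ge(1-3\cdot2^{-w})\binom n{\ge b}\qquad\text{for all }0\le b\le d .$$

**Proof** First take $C=2^X\setminus A$. By Lemmas 2.1 and 3.1, its VC dimension is at most $d$. Suppose that deleting $G\subseteq C$ leaves VC dimension below $b$. Then $A\cup G$ is $t$-complete for $t=n-b\ge q$. Write $\Phi=\binom n{\le t}=\binom n{\ge b}$.

If $t>n/2$, then $\Phi\ge2^{n-1}$. Lemmas 2.2 and 3.1 give $|G|\ge\Phi-|A|\ge(1-2^{-w})\Phi$.

Now let $t\le n/2$, so that $I\le\Phi\le n\binom nt$. We may assume $|G|\le\Phi$. By Lemmas 4.1 and 4.2, the fraction of $t$-sets that are not free is at most
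$$2L^{-3}+8nL^{-6}\le L^{-1}\le2^{-w}.$$
Every subset of a free set is the direction of a cube in the set $B$ of Lemma 4.3. So Lemmas 2.2 and 2.3 give $|B|\ge(1-2^{-w})\Phi$. By Lemma 4.3,
$$|G|\ge|B\setminus A|\ge(1-2^{-w})|B|-2^{-w}I\ge\big((1-2^{-w})^2-2^{-w}\big)\Phi\ge(1-3\cdot2^{-w})\Phi .$$

The bound is positive for $b=d$, so the VC dimension of $C$ is exactly $d$. Extending $C$ to a maximal class of the same dimension preserves all the bounds. ∎

**Corollary 4.5** *As $n\to\infty$, the following hold.*

1. *If $d\le n$ and $(2d-n)/\sqrt{n\ln n}\to+\infty$, then $s(n,d)=(1-o(1))\binom n{\ge d}$.*
2. *If $d=\lfloor\gamma n\rfloor$ for a fixed $1/2<\gamma<1$, then $s(n,d)/\binom nd\to\gamma/(2\gamma-1)$.*
3. *The maximum over $d$ of $s(n,d)/\binom nd$ is $\Omega(\sqrt{n/\ln n})$ and $O(\sqrt n)$.*

**Proof** (1) If $n-d\ge\sqrt n$, we can satisfy (2) with $w\to\infty$. If $n-d<\sqrt n$, then $\binom n{\ge d}=(1+o(1))\binom nd$, and the bounds in (1) suffice.

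(2) The ratios $\binom n{i+1}/\binom ni=(n-i)/(i+1)$ decrease with $i$, and they tend to $(1-\gamma)/\gamma$ when $i-d$ is fixed. Sum the geometric series and apply the first part.

(3) Take $w=2$ and the least $d$ satisfying (2), so that $2d-n=O(\sqrt{n\ln n})$. For $d\le i\le d+\sqrt{n/\ln n}$, the ratios above are $1-O(\sqrt{\ln n/n})$. So each of these $\binom ni$ is $\Omega\big(\binom nd\big)$, and the theorem gives the lower bound.

For the upper bound, $\binom n{\le i}/\binom ni$ increases with $i$ and is $O(\sqrt n)$ at $i=\lfloor n/2\rfloor$. Apply this to the upper bound in (1), with $i=\min\{d,n-d\}$. ∎

The next corollary shows that slightly larger representatives do not restore nesting.

**Corollary 4.6** *Fix $1/2<\gamma<1$. There is an $\varepsilon>0$ such that, for large $n$ and $d=\lfloor\gamma n\rfloor$, some maximal class $C$ of VC dimension $d$ on $n$ points has the following property. If $r:C\to2^X$ is injective and $\{c:|r(c)|<d\}$ has VC dimension below $d$, then $|r(c)|\ge(1+\varepsilon)d$ for some $c$.*

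**Proof** Apply Theorem 4.4 with $w=\lfloor\eta n\rfloor$ for a small constant $\eta>0$. Let $M$ be the largest size of a representative. The concepts with $|r(c)|\ge d$ form a shell, so $M\ge d$ and $\mathrm{shell}_d(C)\le\sum_{i=d}^M\binom ni$. Hence
$$\binom n{M+1}\le3\cdot2^{-w}\binom n{\ge d}\le3n2^{-w}\binom nd .$$
If $M+1>(1+\gamma)n/2$, we are done. Otherwise the left side is at least $\big(\frac{1-\gamma}2\big)^{M+1-d}\binom nd$, which forces $M-d=\Omega(n)$. ∎

## 5. Proper Schemes for Halfspaces

A *halfspace* in $\mathbb R^p$ is a set $\{f>0\}$ or $\{f\ge0\}$, where $f$ is affine and possibly constant. It is *positive* if $f$ has a positive coefficient on the first coordinate. A halfspace and its complement are both convex, and one of them is open.

We say that $X\subseteq\mathbb R^p$ is in *general position* if any $p+1$ of its points are affinely independent, and any $p$ of them remain so when the first coordinate is dropped. Every dense set has a dense subset in general position. To find one, go through a countable base of balls and choose in each a point that avoids finitely many hyperplanes determined by the earlier points. On such a set the positive halfspaces form a maximum class of VC dimension $p$ (Floyd, 1989; see also Kuzmin and Warmuth, 2007).

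We start from the counting argument behind the no-clashing condition of Kuzmin and Warmuth. A shattered set has exactly as many subsets as labelings, so every unlabeled scheme is tight on it, whatever the size of the scheme. We show that this pushes the stored points onto the boundaries of their hypotheses.

Let $W$ be an open ball. Call a family of halfspaces $g_y$, $y\in X\cap W$, *one-way* if $y\in g_y$ for all $y$, and no distinct $y,z$ satisfy both $y\in g_z$ and $z\in g_y$.

**Lemma 5.1** *Let $X$ be dense and in general position, and let $(g_y)$ be a one-way family on $X\cap W$.*

1. *At most $p$ points $y$ lie in the interior of their own halfspace $g_y$.*
2. *There are disjoint open balls $W_1,W_2\subseteq W$ such that $y\in g_x$ for all $x\in X\cap W_1$ and $y\in X\cap W_2$.*

**Proof** Take any $p+1$ points of $X\cap W$. Their simplex has infinitely many points $z\in X$ in its interior. For each such $z$, the halfspace $g_z$ contains $z$, and therefore has a vertex of the simplex in its interior. So one vertex $x_0$ is interior to $g_{z_1},\dots,g_{z_p}$ for some distinct $z_1,\dots,z_p\ne x_0$.

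For the first statement, suppose that each of the $p+1$ points is interior to its own halfspace. Choose $y\in X$ in the interior of the simplex on $x_0,z_1,\dots,z_p$, so close to $x_0$ that it lies in $g_{x_0}$ and in every $g_{z_i}$. Since the family is one-way, $g_y$ contains none of $x_0,z_1,\dots,z_p$. The complement of $g_y$ is convex, so $y\notin g_y$, a contradiction.

For the second statement, note that the vectors $x_0-z_i$ form a basis. Let $y_0=x_0+\delta\sum_i(x_0-z_i)$, with $\delta>0$ small enough that $y_0\in W$. By continuity, there are disjoint balls $W_1\ni x_0$ and $W_2\ni y_0$ in $W$ with two properties. First, $W_1$ lies in every $g_{z_i}$ and contains no $z_i$. Second, any $x\in W_1$ and $y\in W_2$ satisfy
$$y-x=\sum_i\lambda_i(x-z_i)\qquad\text{with all }\lambda_i>0.$$
Thus $x$ is a convex combination of $y,z_1,\dots,z_p$. For $x\in X\cap W_1$, the halfspace $g_x$ contains $x$ but no $z_i$, so it must contain $y$. ∎

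**Theorem 5.2** *Let $X$ be dense in $\mathbb R^p$. If $p\ge3$, then the positive halfspaces on $X$ have no unlabeled compression scheme, of any size, whose hypotheses are open or closed halfspaces. If $p\ge2$, the same holds for the class of all halfspaces on $X$.*

**Proof** A scheme restricts to any subset of the domain, so assume that $X$ is in general position. In both cases the class shatters every set $S$ of at most three points. A scheme must therefore satisfy:

> $(*)$ If $|S|\le3$, then the halfspaces $h_T$, $T\subseteq S$, label $S$ in pairwise different ways.

We show that no family of halfspaces satisfies $(*)$. The condition is preserved if all the halfspaces are complemented. So we may assume that $h_\emptyset$ is disjoint from some open ball $W$.

Applied to one and two points of $X\cap W$, condition $(*)$ shows that the family $h_{\{y\}}$ is one-way. Take the balls $W_1,W_2$ of Lemma 5.1, and let $x\in X\cap W_1$ and $y\in X\cap W_2$. The hypotheses $h_\emptyset$, $h_{\{x\}}$ and $h_{\{y\}}$ label $(x,y)$ with $00$, $11$ and $01$. Hence $h_{\{x,y\}}$ contains $x$ and excludes $y$.

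Fix $y$. The family $h_{\{x,y\}}$, indexed by $x\in X\cap W_1$, is one-way. Otherwise two of its members $h_{\{x,y\}}$ and $h_{\{x',y\}}$ would both label $(x,x',y)$ with $110$. By Lemma 5.1, $h_{\{x,y\}}$ is open for at most $p$ choices of $x$.

Now fix $x$. The complements of the $h_{\{x,y\}}$, indexed by $y\in X\cap W_2$, also form a one-way family. Otherwise $h_{\{x,y\}}$ and $h_{\{x,y'\}}$ would both label some triple $(x,y,y')$ with $100$. So $h_{\{x,y\}}$ is closed for at most $p$ choices of $y$.

Choose $2p+1$ points of $X$ in each of $W_1$ and $W_2$. Among the $(2p+1)^2$ resulting pairs, at most $2p(2p+1)$ have an open or a closed hypothesis. This is a contradiction. ∎

Taking $p=3$ and $X$ in general position gives an infinite maximum class of VC dimension three with no proper unlabeled scheme. The obstruction needs an infinite domain, since every finite restriction of this class has a proper unlabeled scheme of size at most three (Chalopin et al., 2022). The theorem does not exclude hypotheses that contain only part of their bounding hyperplane.

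## 6. Conclusions and Open Problems

When $d-n/2$ grows faster than $\sqrt{n\ln n}$, knowing that a class has VC dimension $d$ gives asymptotically no help, in the worst case, in lowering its dimension. At the other extreme, (1) shows that $s(n,d)=(1+o(1))\binom nd$ when $d=o(n)$. Our construction needs room for many nearly disjoint pieces in the complement of the class, and there is no such room when $d\le n/2$.

**Open Problem 6.1.** *Is $s(n,d)=\binom nd$ whenever $n\ge2d$?*

The two bounds in the third part of Corollary 4.5 differ by a factor $\sqrt{\ln n}$. The middle dimension is a natural test case.

**Open Problem 6.2.** *Is $s(n,\lfloor n/2\rfloor)=o(2^n)$?*

The proof of Theorem 5.2 needs shattered triples, so it does not cover Neylon's original class.

**Open Problem 6.3.** *Do positive halfplanes have a proper unlabeled scheme of some size larger than two?*
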